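\documentclass[reqno]{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M_1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

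\title[Product structure at equilibrium]
{Product structure at equilibrium for noisy mean-field coupled maps with arbitrary coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $N$ mean-field coupled circle maps with Lipschitz one-particle map and interaction, and additive noise with a positive $C^2$ density. With no restriction on the coupling strength or on the limiting dynamics, we determine when the invariant measure $\rho_N$ resembles a product measure. We first bound $\rho_N$ by a constant multiple of a mixture of i.i.d.\ laws, with a constant that depends only on the noise. We then show that each linearly stable periodic point $\rho$ of the self-consistent transfer operator carries a component of $\rho_N$ whose density with respect to $\rho^{\otimes N}$ is bounded in $L^{1+\delta}$, uniformly in $N$. Conversely, unless such a point carries non-vanishing mass, $\rho_N$ is asymptotically singular to all product measures and to all uniformly sub-Gaussian measures. Along any sequence of dimensions on which the one-particle marginal of $\rho_N$ converges to $\rho$, three properties are therefore equivalent: $\rho_N$ is uniformly sub-Gaussian; its R\'enyi divergence from $\rho^{\otimes N}$, of some order larger than one, is bounded; $\rho$ is a linearly stable fixed point carrying all but an exponentially small part of the mass. In this case we compute the limiting law of the density of $\rho_N$ with respect to $\rho^{\otimes N}$. These properties hold whenever $\rho$ is a linearly stable fixed point with an $L^2$-dense basin, and they can also hold in the presence of other attractors.
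\end{abstract}

\maketitle

A large population of identical units, which feel each other only through a common average, is often expected to behave as if the units were independent. This expectation can fail. Kaneko \cite{Kaneko} observed that globally coupled chaotic maps may sustain macroscopic fluctuations which do not disappear as the population grows. It is thus natural to ask which systems have a stationary state close to a product measure, and in what sense.

For coupled maps, the infinite system is governed by a nonlinear map on probability measures, the self-consistent transfer operator \cite{TanziReview}, whose fixed points can be studied through its differential \cite{CGT}. Two notions of product-like structure have been proposed for the finite system. Tanzi \cite{Tanzi} constructed invariant classes of quasi-product measures for weakly coupled expanding maps. Tenaglia and Tanzi \cite{TT} considered the noisy system
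\[
x_i^{n+1}=f(x_i^n)+\frac1N\sum_{j=1}^Nh(x_i^n,x_j^n)+\omega_i^n \mod 1,\qquad i=1,\dots,N.
\]
They proved that its invariant measure $\rho_N$ is sub-Gaussian uniformly in $N$, and lies within $O(N^{-1/2})$ of a product measure in the Dobrushin-Wasserstein distance. Their argument needs the noise to dominate the Lipschitz constants of $f$ and $h$, so that the whole dynamics is a contraction. It does not say how concentration, closeness to a product and the self-consistent dynamics are related outside this regime.

Questions of this kind are much better understood for mean-field Gibbs measures. Laplace's method \cite{Bolthausen} describes them near non-degenerate minima of the free energy, and Ben Arous and Zeitouni \cite{BZ} used it to bound their relative entropy with respect to a product. Recent work gives propagation of chaos in R\'enyi divergence \cite{Zhang} and, for a class of models, a characterization of uniform logarithmic Sobolev inequalities \cite{Monmarche}. For a general non-reversible system there is no formula for the invariant measure and no explicit free energy. The dimension-free estimates known to us in that setting come from global control of the dynamics, through weak interaction or dissipativity \cite{LL,HKMR,TT}, or through ergodic estimates for the limit equation and its linearization \cite{DT}.

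Here we study the system above when $f$ and $h$ are arbitrary Lipschitz functions and the noise has a positive $C^2$ density. The self-consistent transfer operator may have several attractors, be at a bifurcation, or be chaotic.

Our first result, Theorem \ref{thm:mix}, compares the law of all $N$ particles with a mixture of i.i.d.\ laws. The constants depend on the noise alone, and not on $N$, $f$ or $h$.

Theorems \ref{thm:phase} and \ref{thm:converse} classify the product-like parts of the equilibrium. By the first, every linearly stable periodic point $\rho$ carries a component of $\rho_N$ whose density with respect to $\rho^{\otimes N}$ obeys dimension-free upper and lower bounds. By the second, there is no other source of product structure. If $\rho_N$ has a non-vanishing overlap with product measures, or with uniformly sub-Gaussian ones, then this overlap is located at a linearly stable periodic point.

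Theorem \ref{thm:main} deduces necessary and sufficient conditions for the two equilibrium properties found in \cite{TT}, and for bounded relative entropy. Each is equivalent to the linear stability of one fixed point together with a decay rate for one number, the mass lying away from that point. In particular, a sub-Gaussian equilibrium has bounded R\'enyi divergence from a product measure, and so inherits the tail bounds of that measure. Theorem \ref{thm:limit} identifies the limiting law of the corresponding density, which for Gibbs measures is the task of Laplace's method. Corollary \ref{cor} gives a sufficient condition in terms of the self-consistent dynamics alone. It also shows that a dimension-free Poincar\'e inequality for $\rho_N$ forces Gaussian concentration, although for general measures it yields only exponential tails. Example \ref{ex} is a sub-Gaussian equilibrium of a bistable system which mixes exponentially slowly.

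We ask more regularity of the noise than \cite{TT}, and most of our constants are not explicit. When several attractors compete, we do not compute how the mass is shared among them. That is a question of Freidlin--Wentzell theory \cite{FW}.

The proof of Theorem \ref{thm:mix} writes the symmetrized transition density as a permanent. Han and Niles-Weed \cite{HN} bounded permanents of positive semidefinite matrices to obtain a dimension-free $\chi^2$ comparison between permutation mixtures and i.i.d.\ laws; see also the asymptotic formula of McCullagh \cite{McCullagh}. Lemma \ref{lem:per} is an adaptation of their bound. We make the comparison pointwise and two-sided by means of matrix scaling and the van der Waerden inequality, a combination used in \cite{LSW}. Theorem \ref{thm:converse} sets Poincar\'e recurrence against a finite-time central limit theorem. Central limit theorems of this type are known \cite{DR,Cheng}, and we prove the version that we need.

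Section \ref{sec:results} contains the hypothesis and the statements. Theorems \ref{thm:mix}, \ref{thm:phase} and \ref{thm:converse} are proved in Sections \ref{sec:mix}, \ref{sec:phase} and \ref{sec:converse}. Section \ref{sec:main} treats Theorem \ref{thm:main}, Corollary \ref{cor} and the example, and Section \ref{sec:limit} treats Theorem \ref{thm:limit}.

\section{Hypothesis and main results}\label{sec:results}

We give $\T=\mathbb R/\mathbb Z$ its arc-length distance and write $W$ for the Wasserstein distance of order one on the space $\cM(\T)$ of probability measures. Absolutely continuous measures are identified with their densities. We write $\|\cdot\|_2$ for the norm of $L^2(\T)$ and $\|\varphi\|=\sup|\varphi|+\sup|\varphi'|$, so that $W(m,m')\le\|m-m'\|_2\le\|m-m'\|$. The empirical measure of $x\in\T^N$ is $e_x=\frac1N\sum_i\delta_{x_i}$. Relative entropy is denoted by $H(\cdot|\cdot)$, and the total variation distance takes values in $[0,1]$. The letters $C,\delta,\gamma$ stand for positive constants which do not depend on $N$ and may change from line to line.

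The following assumption is in force throughout.

\begin{hypothesis}\label{hyp}
The maps $f\colon\T\to\T$ and $h\colon\T^2\to\mathbb R$ are Lipschitz, and $p\in C^2(\T)$ is a probability density with $p\ge c>0$. For $N\ge2$, the Markov chain $(X^n)_{n\ge0}$ on $\T^N$ is given by
\begin{equation}\label{chain}
X_i^{n+1}=f(X_i^n)+\frac1N\sum_{j=1}^Nh(X_i^n,X_j^n)+\omega_i^n \mod 1,
\end{equation}
where the $\omega_i^n$ are independent with density $p$.
\end{hypothesis}

For $m\in\cM(\T)$, put $a_m(u)=f(u)+\int h(u,v)\,m(dv)$ and $k_m(u,x)=p(x-a_m(u))$. The transition probability from $u\in\T^N$ and the self-consistent transfer operator are
\begin{equation}\label{kernels}
\nu_u(dx)=\prod_{i=1}^Nk_{e_u}(u_i,x_i)\,dx_i,\qquad \cP(m)(x)=\int k_m(u,x)\,m(du).
\end{equation}
By Doeblin's theorem the chain has a unique invariant probability measure $\rho_N$, and by uniqueness $\rho_N$ is exchangeable.

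\begin{theorem}\label{thm:mix}
Let $\widehat\rho_N=\int\cP(e_u)^{\otimes N}\rho_N(du)$. There are $C,\delta>0$, depending only on $p$, such that for all $N\ge2$ and all Borel sets $E\subset\T^N$
\begin{equation}\label{mix}
C^{-1}\rho_N(E)\le\widehat\rho_N(E)\le3\rho_N(E)^\delta.
\end{equation}
\end{theorem}

For a Lipschitz function $g\colon\T^N\to\mathbb R$, let $\Lip_i(g)$ be its Lipschitz constant in the $i$-th variable, and let $[g]^2=\sum_i\Lip_i(g)^2$. The Dobrushin-Wasserstein distance $W_N^1(\mu,\mu')$ is the supremum of $\int g\,d(\mu-\mu')$ over all $g$ with $\sum_i\Lip_i(g)\le1$.

\begin{definition}
A family of measures $\mu_N\in\cM(\T^N)$ is \emph{uniformly sub-Gaussian} if there is $A<\infty$ such that, for all $N$ and all Lipschitz $g$,
\[
\E_{\mu_N}\big[e^{\lambda(g-\E_{\mu_N}[g])}\big]\le\exp\big(A\lambda^2[g]^2/2\big),\qquad\forall\lambda\in\mathbb R.
\]
It has \emph{normal fluctuations} if there is $A<\infty$ such that $\Var_{\mu_N}(g)\le A[g]^2$ for all $N$ and $g$.
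\end{definition}

The class studied in \cite{TT} corresponds to $A=1$. Product measures are uniformly sub-Gaussian by the bounded differences inequality \cite[Theorem 6.2]{BLM}, and uniformly sub-Gaussian families have normal fluctuations.

The differential of $\cP$ at $m$ and its adjoint are
\[
L_m\zeta(x)=\int G_m(v,x)\,\zeta(dv),\qquad L_m^*\varphi(v)=\int G_m(v,x)\varphi(x)\,dx,
\]
where
\[
G_m(v,x)=k_m(v,x)-\int p'(x-a_m(u))h(u,v)\,m(du).
\]
The operator $L_m$ is compact on the space $L_0^2$ of functions in $L^2(\T)$ with zero integral.

\begin{definition}
A periodic point $\rho=\cP^\ell(\rho)$ is \emph{linearly stable} if the operator
\begin{equation}\label{Lambda}
\Lambda=L_{\cP^{\ell-1}(\rho)}\cdots L_{\cP(\rho)}L_\rho
\end{equation}
has spectral radius less than one on $L_0^2$. Given $\varepsilon>0$, let $U_N(\rho)=\{u\in\T^N:\|\cP(e_u)-\rho\|\le\varepsilon\}$. The \emph{mass} and the \emph{phase} of $\rho$ are
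\[
w_N(\rho)=\rho_N(U_N(\rho)),\qquad \sigma_N=\frac1{w_N(\rho)}\int_{U_N(\rho)}\nu_u\,\rho_N(du).
\]
\end{definition}

Since $\rho_N$ has full support, $w_N(\rho)>0$ for large $N$. Invariance gives $\rho_N\ge w_N(\rho)\sigma_N$, so the phase is a component of the equilibrium.

\begin{theorem}\label{thm:phase}
Let $\rho$ be a linearly stable periodic point of $\cP$, and let $\varepsilon>0$ be small enough. There are $C,\delta>0$ such that, whenever $w_N(\rho)>0$, the density $R_N=d\sigma_N/d\rho^{\otimes N}$ satisfies
\begin{equation}\label{pointwise}
C^{-1}e^{-CNW(e_x,\rho)^2}\le R_N(x)\le Ce^{CNW(e_x,\rho)^2},\qquad\forall x\in\T^N,
\end{equation}
and
\begin{equation}\label{moments}
\int\big(R_N^{1+\delta}+R_N^{-\delta}\big)\,d\rho^{\otimes N}\le C.
\end{equation}
In particular, $(\sigma_N)$ is uniformly sub-Gaussian and $W_N^1(\sigma_N,\rho^{\otimes N})\le CN^{-1/2}$. Replacing $\varepsilon$ by a smaller positive number multiplies $w_N(\rho)$ by $1+O(e^{-\gamma N})$.
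\end{theorem}

From now on we fix such an $\varepsilon$ for each linearly stable periodic point. The next theorem is a converse.

\begin{theorem}\label{thm:converse}
Let $\cN$ be an infinite set of dimensions, and let $(\mu_N)_{N\in\cN}$ have normal fluctuations. Suppose that $\|\rho_N-\mu_N\|_{TV}\le1-\alpha$ for some $\alpha>0$ and all $N\in\cN$. Then every weak limit point $\rho$ of $q_N=\int\cP(e_x)\,\mu_N(dx)$ is a linearly stable periodic point of $\cP$. Along any subsequence on which $q_N\to\rho$,
\[
W(q_N,\rho)=O(N^{-1/2}),\qquad\liminf w_N(\rho)\ge\alpha.
\]
\end{theorem}

Thus, if $\cP$ has no linearly stable periodic point, then $\|\rho_N-\mu_N\|_{TV}\to1$ for every family $(\mu_N)$ with normal fluctuations.

We now characterize the product-like equilibria. By compactness, every sequence of dimensions has a subsequence to which the next theorem applies.

\begin{theorem}\label{thm:main}
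Let $N$ range over an infinite set along which the one-particle marginal of $\rho_N$ converges weakly to $\rho$. In each of the following groups, the statements are equivalent.
\begin{enumerate}
\item\label{g1}
\begin{enumerate}
\item $(\rho_N)$ is uniformly sub-Gaussian;
\item $\sup_N\int(d\rho_N/d\rho^{\otimes N})^{1+\delta}\,d\rho^{\otimes N}<\infty$ for some $\delta>0$;
\item $\rho$ is a linearly stable fixed point and $1-w_N(\rho)=O(e^{-\gamma N})$ for some $\gamma>0$.
\end{enumerate}
\item\label{g2}
\begin{enumerate}
\item $(\rho_N)$ has normal fluctuations;
\item $\sup_NH(\rho_N|\rho^{\otimes N})<\infty$;
\item $\rho$ is a linearly stable fixed point and $1-w_N(\rho)=O(N^{-1})$.
\end{enumerate}
\item\label{g3}
\begin{enumerate}
\item $W_N^1(\rho_N,\rho^{\otimes N})=O(N^{-1/2})$;
\item $\rho$ is a linearly stable fixed point and $1-w_N(\rho)=O(N^{-1/2})$.
\end{enumerate}
\end{enumerate}
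\end{theorem}

In the sub-Gaussian case the density has an explicit limit. For $m\in\cM(\T)$ and a linearly stable fixed point $\rho$, define the quadratic forms
\begin{equation}\label{forms}
Q_m(\varphi)=\int\Var_{k_m(v,\cdot)}(\varphi)\,m(dv),\qquad\Sigma(\varphi)=\sum_{t\ge0}Q_\rho\big((L_\rho^*)^t\varphi\big).
\end{equation}
The series converges geometrically. We regard $\Sigma$ as a bounded self-adjoint operator on $\cH=\{\varphi\in L^2(\rho):\int\varphi\,d\rho=0\}$.

\begin{theorem}\label{thm:limit}
Suppose that the statements in group \eqref{g1} of Theorem \ref{thm:main} hold. Then $\Sigma-\mathrm{Id}$ is Hilbert--Schmidt. If $(\lambda_j)$ are the eigenvalues of $\Sigma$ and $(z_j)$ are independent standard Gaussian variables, then under $\rho^{\otimes N}$ the density $d\rho_N/d\rho^{\otimes N}$ converges in law to
\[
R_\infty=\prod_j\lambda_j^{-1/2}\exp\Big(\tfrac12(1-\lambda_j^{-1})z_j^2\Big).
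\]
Moreover,
\[
H(\rho_N|\rho^{\otimes N})\to\frac12\sum_j(\lambda_j-1-\log\lambda_j),\qquad\|\rho_N-\rho^{\otimes N}\|_{TV}\to\frac12\E|R_\infty-1|.
\]
\end{theorem}

We close with two situations in which the masses need not be estimated by hand.

\begin{corollary}\label{cor}
The following statements hold.
\begin{enumerate}
\item\label{c1} Let $\cS$ be a finite union of linearly stable periodic orbits. Suppose that, among the probability densities in $L^2(\T)$, those whose $\cP$-orbit converges to $\cS$ are $L^2$-dense. Then $1-\sum_{\rho\in\cS}w_N(\rho)=O(e^{-\gamma N})$, and $\rho_N$ is a convex combination of at most $|\cS|$ probability measures, each with density bounded in $L^{1+\delta}(\rho^{\otimes N})$ for some $\rho\in\cS$, uniformly in $N$. If $\cS$ is a single point, then $(\rho_N)_{N\ge2}$ is uniformly sub-Gaussian.
\item\label{c2} If $\Var_{\rho_N}(g)\le A\int|\nabla g|^2\,d\rho_N$ for all $N$ and all Lipschitz $g$, with $A$ independent of $N$, then $(\rho_N)_{N\ge2}$ is uniformly sub-Gaussian.
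\end{enumerate}
\end{corollary}

\section{Proof of Theorem \ref{thm:mix}}\label{sec:mix}

We begin with a standard estimate for empirical measures.

\begin{lemma}\label{lem:emp}
If $X\in\T^N$ has independent coordinates whose laws have average $m$, then $\E\big[e^{NW(e_X,m)^2}\big]\le3$.
\end{lemma}

\begin{proof}
Write $Y=W(e_X,m)$. Since $Y$ is at most the $L^1$ distance between the distribution functions on $[0,1)$, we have $\E Y\le1/(2\sqrt N)$. Changing one coordinate changes $Y$ by at most $1/(2N)$. By the bounded differences inequality, $Z=\sqrt N(Y-\E Y)_+$ satisfies $\Prob(Z>t)\le e^{-8t^2}$, so $\E e^{2Z^2}\le4/3$. It remains to use $NY^2\le\frac12+2Z^2$.
\end{proof}

The lemma applies to $\nu_u$ with $m=\cP(e_u)$. The second ingredient is a bound for permanents, adapted from \cite{HN}.

\begin{lemma}\label{lem:per}
Let $\sB$ be a real $N\times N$ matrix whose singular values satisfy $s_1\ge1>\theta\ge s_2\ge\dots\ge s_N$. Then
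\[
\frac{N^N}{N!}|\per\sB|\le s_1^N\exp\Big(\frac1{1-\theta}\sum_{k\ge2}s_k\Big).
\]
\end{lemma}

\begin{proof}
Write $\sB=USV^T$ with $U,V$ orthogonal and $S=\operatorname{diag}(s_k)$. Let $z$ be a standard complex Gaussian vector, and put $y=US^{1/2}z$ and $y'=VS^{1/2}z$. Then $\E[y_i\overline{y'_j}]=\sB_{ij}$, and Wick's formula gives $\per\sB=\E\prod_iy_i\overline{y'_i}$. Both $y$ and $y'$ have squared length $\sum_ks_k|z_k|^2$. By the arithmetic-geometric mean inequality and $\E|z_k|^{2n}=n!$,
\[
N^N|\per\sB|\le\E\Big(\sum_ks_k|z_k|^2\Big)^N=N!\sum_{n_1+\dots+n_N=N}\prod_ks_k^{n_k}\le N!\,s_1^N\prod_{k\ge2}\frac1{1-s_k}.
\]
Finally, $(1-s)^{-1}\le e^{s/(1-\theta)}$ for $0\le s\le\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
All constants in this proof depend only on $p$. Fix $u\in\T^N$, put $m=\cP(e_u)$ and $a_j=a_{e_u}(u_j)$, and let $\widetilde\nu_u$ be the average of $\nu_u$ over permutations of the coordinates. We will show that
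\begin{equation}\label{key}
e^{-CNW(e_x,m)^2}\le\frac{d\widetilde\nu_u}{dm^{\otimes N}}(x)\le C,\qquad\forall x\in\T^N.
\end{equation}
Here and in the rest of the paper, $M=\max p/c$. The functions $r_j=p(\cdot-a_j)/m$ take values in $[M^{-1},M]$, have average $1$ over $j$, and satisfy $\Lip(r_j)\le C$ and $\int r_j\,dm=1$. The matrix $\sA_{ij}=r_j(x_i)/N$ has row sums $1$, and the density in \eqref{key} equals $N^N\per\sA/N!$.

\medskip
\textbf{Step 1: scaling.}

By Sinkhorn's theorem \cite{Sinkhorn}, there are positive numbers $\alpha_i,\alpha'_j$ such that $\sB_{ij}=\alpha_i\sA_{ij}\alpha'_j$ is doubly stochastic. We normalize them by $\sum_j\alpha'_j=N$. The row sums give $\alpha_i\in[M^{-1},M]$, and then the column sums give $\alpha'_j\in[M^{-2},M^2]$. Hence $\sB_{ij}\ge M^{-4}/N$.

After subtracting $M^{-4}/N$ from each entry of $\sB$, we are left with a nonnegative matrix with row and column sums $1-M^{-4}$. This matrix agrees with $\sB$ on vectors of zero sum. Therefore the singular values of $\sB$ satisfy $s_1=1$ and $s_2\le1-M^{-4}$.

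Each matrix $\big(e^{2\pi\mathrm in(x_i-a_j)}/N\big)_{ij}$ has rank one and trace norm one. Expanding $p$ in Fourier series, we get $\sum_ks_k\le M^3c^{-1}\sum_n|\widehat p(n)|\le C$. The van der Waerden inequality, proved in \cite{Egorychev,Falikman}, states that a doubly stochastic matrix has permanent at least $N!/N^N$. Together with Lemma \ref{lem:per}, it yields
\begin{equation}\label{perB}
1\le\frac{N^N}{N!}\per\sB\le C.
\end{equation}

\medskip
\textbf{Step 2: the scaling factor.}

We have $\per\sA=Z^{-1}\per\sB$, where $Z=\prod_i\alpha_i\prod_j\alpha'_j$. For every doubly stochastic matrix $\sD$,
\[
\sum_{i,j}\sD_{ij}\log\frac{\sD_{ij}}{\sA_{ij}}=\log Z+\sum_{i,j}\sD_{ij}\log\frac{\sD_{ij}}{\sB_{ij}}.
\]
Both sums are nonnegative, because the entries of each of the three matrices add up to $N$. Taking $\sD=\sB$ gives $Z\ge1$, which proves the upper bound in \eqref{key}. For general $\sD$, the inequality $\log t\le t-1$ gives
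\begin{equation}\label{logZ}
\log Z\le\sum_{i,j}\frac{(\sD_{ij}-\sA_{ij})^2}{\sA_{ij}}.
\end{equation}
Let $\eta_j=\sum_i\sA_{ij}-1=\int r_j\,d(e_x-m)$. Then $\sum_j\eta_j=0$ and $|\eta_j|\le CW(e_x,m)$. If $\max_j|\eta_j|\le M^{-1}$, the matrix $\sD_{ij}=\sA_{ij}-\eta_j/N$ is doubly stochastic, and \eqref{logZ} gives
\[
\log Z\le M\sum_j\eta_j^2\le CNW(e_x,m)^2.
\]
The lower bound in \eqref{key} then follows from \eqref{perB}. If instead $\max_j|\eta_j|>M^{-1}$, then $W(e_x,m)\ge1/(CM)$, and it suffices to note that the density is at least $M^{-N}$.

\medskip
\textbf{Step 3: integration.}

Denote the density in \eqref{key} by $r$. By H\"older's inequality and Lemma \ref{lem:emp}, for $\delta$ small enough,
\begin{equation}\label{reverse}
m^{\otimes N}(E)\le\widetilde\nu_u(E)^\delta\Big(\int r^{-\delta/(1-\delta)}\,dm^{\otimes N}\Big)^{1-\delta}\le3\widetilde\nu_u(E)^\delta.
\end{equation}
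Since $\rho_N$ is invariant and exchangeable, $\rho_N=\int\widetilde\nu_u\,\rho_N(du)$. We integrate \eqref{key} and \eqref{reverse} in $u$ and use Jensen's inequality to obtain \eqref{mix}.
\end{proof}

\section{Proof of Theorem \ref{thm:phase}}\label{sec:phase}

We collect some estimates on $\cP$ which are also used in later sections. The functions $k_m(u,x)$ and $\partial_xk_m(u,x)$ are Lipschitz in $u$ and in $m$, uniformly in the other variables. So there is $C_0\ge1$ with
\begin{equation}\label{lip}
\|\cP(m)-\cP(m')\|\le C_0W(m,m').
\end{equation}
Hence $\mathcal K=\cP(\cM(\T))$ is compact in $C^1(\T)$, and $W$ and $\|\cdot\|$ induce the same topology on it. Its elements take values in $[c,\max p]$.

Let $\xi_n=W(e_{X^n},\cP^n(e_{X^0}))$. By \eqref{lip}, $\xi_n\le\sum_{t=1}^nC_0^{n-t}W(e_{X^t},\cP(e_{X^{t-1}}))$. Lemma \ref{lem:emp} and Jensen's inequality give
\begin{equation}\label{xi}
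\E\big[e^{b_nN\xi_n^2}\,\big|\,X^0\big]\le3,\qquad b_n=(nC_0^n)^{-2}.
\end{equation}

The kernel $G_m(v,x)$ is bounded, and uniformly Lipschitz in $v$ and in $m$. For $\zeta=m'-m$, a Taylor expansion of $p$ gives, uniformly in $x$,
\begin{equation}\label{taylor}
\big(\cP(m')-\cP(m)-L_m\zeta\big)(x)=-\iint p'(x-a_m(u))h(u,v)\,\zeta(du)\zeta(dv)+O\big(W(m,m')^2\big).
\end{equation}
If $\zeta\in L^2_0$, the right-hand side is $O(\|\zeta\|_2^2)$.

\begin{lemma}\label{lem:contr}
Let $\rho$ be a linearly stable periodic point. For every large enough multiple $\ell$ of its period, there is $\varepsilon_0>0$ such that
\begin{equation}\label{contr}
\|\cP^\ell(m)-\rho\|\le\tfrac12W(m,\rho)\qquad\text{whenever }W(m,\rho)\le\varepsilon_0.
\end{equation}
\end{lemma}

\begin{proof}
We use \eqref{lip} for the first and last iterations, and \eqref{taylor} for the others. This gives
\[
\|\cP^\ell(m)-\rho\|\le C_0^2\,\big\|L_{\cP^{\ell-2}(\rho)}\cdots L_{\cP(\rho)}\big\|_{L_0^2\to L_0^2}\,W(m,\rho)+C_\ell W(m,\rho)^2.
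\]
The operator norm tends to zero as $\ell\to\infty$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\mu_N$ be exchangeable, with density bounded in $L^{1+\delta}(\rho^{\otimes N})$ uniformly in $N$. Then $(\mu_N)$ is uniformly sub-Gaussian, and
\begin{equation}\label{transfer}
\E_{\mu_N}\big[(g-\E_{\rho^{\otimes N}}[g])^2\big]\le C[g]^2,\qquad W_N^1(\mu_N,\rho^{\otimes N})\le CN^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
H\"older's inequality gives $\mu_N(E)\le C\rho^{\otimes N}(E)^{\delta/(1+\delta)}$. By the bounded differences inequality,
\[
\mu_N\big\{|g-\E_{\rho^{\otimes N}}[g]|>t\big\}\le Ce^{-\gamma t^2/[g]^2}.
\]
This proves the first bound in \eqref{transfer}. It also proves sub-Gaussianity, since a Gaussian tail bound survives centering and then controls the Laplace transform \cite[Proposition 2.5.2 and Lemma 2.6.8]{Vershynin}. In the definition of $W_N^1(\mu_N,\rho^{\otimes N})$ we may replace $g$ by its symmetrization, for which $\Lip_i(g)\le1/N$ and $[g]\le N^{-1/2}$. So the second bound follows from the first.
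\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Take $\ell$ and $\varepsilon_0$ from Lemma \ref{lem:contr}, and let $\varepsilon\le\varepsilon_0$. Run the chain in equilibrium, and put $D_t=\|\cP(e_{X^t})-\rho\|$. We write $\E'$ for the expectation conditioned on $\{D_0\le\varepsilon\}$.

\medskip
\textbf{Step 1: concentration inside the phase.}

On $\{D_0\le\varepsilon\}$, \eqref{lip} and \eqref{contr} give
\begin{equation}\label{drift}
D_\ell\le\tfrac12D_0+C_0\xi_\ell,
\end{equation}
and so $D_\ell^2\le\frac12D_0^2+2C_0^2\xi_\ell^2$. Let $\beta=b_\ell/(2C_0^2)$ and $V_t=\exp(\beta N\min\{D_t,\varepsilon\}^2)$. On $\{D_0>\varepsilon\}$ the variable $V_0$ takes its largest value, so $V_\ell\le V_0$ there, whatever the dynamics does away from $\rho$. Since $\E V_\ell=\E V_0$, it follows that $\E'V_0\le\E'V_\ell$. By \eqref{xi} and Jensen's inequality,
\[
\E'V_0\le\E'V_\ell\le3\,\E'\big[V_0^{1/2}\big]\le3(\E'V_0)^{1/2}.
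\]
Therefore
\begin{equation}\label{nine}
\E'\big[e^{\beta ND_0^2}\big]\le9.
\end{equation}
By Markov's inequality, this proves the last assertion of the theorem.

\medskip
\textbf{Step 2: bounds on the density.}

Put $m=\cP(e_{X^0})$. The set $U_N(\rho)$ is symmetric, so $\sigma_N=\E'[\widetilde\nu_{X^0}]$. We have $\Lip(\log(m/\rho))\le CD_0$ and $-D_0^2/c\le\int\log(m/\rho)\,d\rho\le0$. Hence
\[
-CND_0W(e_x,\rho)-CND_0^2\le\log\frac{dm^{\otimes N}}{d\rho^{\otimes N}}(x)\le CND_0W(e_x,\rho).
\]
We combine this with \eqref{key}, Young's inequality and $W(e_x,m)\le W(e_x,\rho)+D_0$, and find
\[
e^{-CNW(e_x,\rho)^2}\,\E'\big[e^{-CND_0^2}\big]\le R_N(x)\le Ce^{CNW(e_x,\rho)^2}\,\E'\big[e^{\beta ND_0^2}\big].
\]
Now \eqref{pointwise} follows from \eqref{nine} and Jensen's inequality.

The bound on $\int R_N^{-\delta}\,d\rho^{\otimes N}$, for small $\delta$, follows from \eqref{pointwise} and Lemma \ref{lem:emp}. For $\delta\le1$, concavity gives
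\[
\int(m/\rho)^{1+\delta}\,d\rho\le\Big(\int\frac{m^2}{\rho}\,dx\Big)^\delta\le e^{\delta D_0^2/c}.
\]
By the upper bound in \eqref{key} and convexity, $\int R_N^{1+\delta}\,d\rho^{\otimes N}\le C\,\E'[e^{\delta ND_0^2/c}]$, which is bounded if $\delta\le c\beta$. This proves \eqref{moments}. The remaining assertions follow from Lemma \ref{lem:transfer}.
\end{proof}

\section{Proof of Theorem \ref{thm:converse}}\label{sec:converse}

We first describe the fluctuations over a fixed time interval. Recall $Q_m$ from \eqref{forms}.

\begin{lemma}\label{lem:clt}
Start the chain from deterministic points $u=u^N$ such that $e_u\to\rho\in\cM(\T)$ weakly, along some sequence $N\to\infty$. For $n\ge1$ and Lipschitz $\varphi\colon\T\to\mathbb R$, the variable
\[
Z_n(\varphi)=\sqrt N\int\varphi\,d\big(e_{X^n}-\cP^n(e_u)\big)
\]
converges in law to a centered Gaussian with variance $\sum_{t=1}^nQ_{\cP^{t-1}(\rho)}(\varphi_t)$, where $\varphi_n=\varphi$ and $\varphi_t=L^*_{\cP^t(\rho)}\varphi_{t+1}$.
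\end{lemma}

\begin{proof}
Write $e_t=e_{X^t}$, $\bar e_t=\cP(e_{t-1})$, $m_t=\cP^t(e_u)$ and $\Delta_t(\varphi)=\sqrt N\int\varphi\,d(e_t-\bar e_t)$. In this proof, $O(\cdot)$ and $o(\cdot)$ are meant in probability. By \eqref{lip} and \eqref{xi}, both $W(e_t,\bar e_t)$ and $\|\bar e_t-m_t\|$ are $O(N^{-1/2})$, and all three measures converge to $\cP^t(\rho)$. We claim that
\begin{equation}\label{rec}
Z_{t+1}(\varphi)=\Delta_{t+1}(\varphi)+Z_t\big(L^*_{\cP^t(\rho)}\varphi\big)+o(1).
\end{equation}

For $t=0$ this is clear, as $Z_0=0$. For $t\ge1$, apply \eqref{taylor} to $\cP(e_t)-\cP(\bar e_t)$ and to $\cP(\bar e_t)-\cP(m_t)$, and integrate against $\varphi$. The second remainder is $O(N^{-1})$. The first is $\iint\psi\,d(e_t-\bar e_t)^{\otimes2}+O(N^{-1})$, where $\psi$ is bounded and determined by $X^{t-1}$. Given $X^{t-1}$, the random measures
\[
\zeta_i=\delta_{X_i^t}-k_{e_{t-1}}(X_i^{t-1},\cdot)
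\]
are independent and centered. The double integral is $N^{-2}\sum_{i,j}Y_{ij}$, with $Y_{ij}=\iint\psi\,d\zeta_i\,d\zeta_j$ bounded. For $i\ne j$ and $i'\ne j'$, the variables $Y_{ij}$ and $Y_{i'j'}$ are orthogonal unless $\{i,j\}=\{i',j'\}$. So this remainder is also $O(N^{-1})$, and
\[
Z_{t+1}(\varphi)-\Delta_{t+1}(\varphi)=\Delta_t(L^*_{\bar e_t}\varphi)+\sqrt N\int L^*_{m_t}\varphi\,d(\bar e_t-m_t)+o(1).
\]
The functions $L^*_{\bar e_t}\varphi$ and $L^*_{m_t}\varphi$ are determined by $X^{t-1}$, and differ from $L^*_{\cP^t(\rho)}\varphi$ by $o(1)$ in the uniform norm. We may replace them by the latter function, using the conditional variance in the first term and $\|\bar e_t-m_t\|=O(N^{-1/2})$ in the second. This proves \eqref{rec}.

Given the past up to time $t$, the variable $\Delta_{t+1}(\varphi)$ is a sum of $N$ independent centered terms bounded by $CN^{-1/2}$. Its conditional variance is $Q_{e_t}(\varphi)=Q_{\cP^t(\rho)}(\varphi)+o(1)$. Its conditional characteristic function is thus $s\mapsto\exp(-s^2Q_{\cP^t(\rho)}(\varphi)/2)+o(1)$. The lemma follows from \eqref{rec} by induction.
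\end{proof}

The next lemma shows that the equilibrium can accumulate mass on the scale $N^{-1/2}$ only near a linearly stable periodic point.

\begin{lemma}\label{lem:rigid}
Let $q_N\to\rho$ weakly in $\cM(\T)$, along an infinite set of dimensions. Suppose that, for some $K,\alpha>0$, the sets $E_N=\{x:W(e_x,q_N)\le KN^{-1/2}\}$ satisfy $\rho_N(E_N)\ge\alpha$. Then $\rho$ is a linearly stable periodic point, and $W(q_N,\rho)=O(N^{-1/2})$.
\end{lemma}

\begin{proof}
Run the chain in equilibrium, and fix an integer $J$ with $(J+1)\alpha\ge2$.

\medskip
\textbf{Step 1: periodicity.}

For $n\ge1$, the probabilities of the events $\{X^{jn}\in E_N\}$, $0\le j\le J$, add up to at least $2$. By Bonferroni's inequality, those of their pairwise intersections add up to at least $1$. So, by stationarity,
\begin{equation}\label{return}
\max_{1\le j\le J}\Prob\big(X^0\in E_N,\ X^{jn}\in E_N\big)\ge J^{-2},\qquad\forall n\ge1.
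\end{equation}
Take $n=1$ and a maximizing $j$, which may depend on $N$. By \eqref{xi}, for $C$ large the event in \eqref{return} meets $\{\xi_j\le CN^{-1/2}\}$. Hence $W(\cP^j(q_N),q_N)=O(N^{-1/2})$. Let $\ell=J!$, a multiple of $j$. By \eqref{lip} and the triangle inequality, for each fixed $i\ge1$,
\begin{equation}\label{almost}
W\big(\cP^{i\ell}(q_N),q_N\big)=O(N^{-1/2}).
\end{equation}
In particular, $\cP^\ell(\rho)=\rho$.

\medskip
\textbf{Step 2: linear stability.}

Suppose that $\Lambda$ in \eqref{Lambda} has spectral radius at least one. Its adjoint $\Lambda^*$ is a compact operator on $L^2(\T)$ modulo constants, so it has a nonconstant eigenfunction whose eigenvalue has modulus at least one. This eigenfunction is Lipschitz, because $G_\rho(v,x)$ is Lipschitz in $v$. Its real part or its imaginary part is a function $\varphi$ such that
\[
v_n:=c\sum_{i=0}^{n-1}\Var_{\mathrm{Leb}}\big((\Lambda^*)^i\varphi\big)\longrightarrow\infty.
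\]
Since $k_m\ge c$, we have $Q_m\ge c\Var_{\mathrm{Leb}}$ for all $m$. So, for any choice of initial points $u\in E_N$, Lemma \ref{lem:clt} shows that $Z_{n\ell}(\varphi)$ converges to a Gaussian with variance at least $v_n$. The event $\{X^{n\ell}\in E_N\}$ confines $Z_{n\ell}(\varphi)$ to a deterministic interval of length $2K\Lip(\varphi)$. As the distribution functions converge uniformly,
\[
\limsup_N\sup_{u\in E_N}\Prob\big(X^{n\ell}\in E_N\,\big|\,X^0=u\big)\le\frac{K\Lip(\varphi)}{\sqrt{v_n}}.
\]
Choose $n$ so that the right-hand side is smaller than $J^{-2}$. The same is then true for $2n,\dots,Jn$, and this contradicts \eqref{return} with $n\ell$ in place of $n$.

\medskip
\textbf{Step 3: the rate.}

By Lemma \ref{lem:contr}, there is $i$ such that $W(\cP^{i\ell}(q_N),\rho)\le\frac12W(q_N,\rho)$ for all large $N$. With \eqref{almost}, this gives $W(q_N,\rho)=O(N^{-1/2})$.
\end{proof}

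\begin{proof}[Proof of Theorem \ref{thm:converse}]
For fixed $y\in\T$, the observable $g(x)=\cP(e_x)(y)$ has $[g]^2\le C_0^2/N$, by \eqref{lip}. Integrating its variance over $y$, we get $\int\|\cP(e_x)-q_N\|_2^2\,\mu_N(dx)\le AC_0^2/N$. By Markov's inequality and the assumption on the total variation distance, for all $K>0$,
\begin{equation}\label{overlap}
\rho_N\big\{W(\cP(e_x),q_N)\le KN^{-1/2}\big\}\ge\alpha-AC_0^2K^{-2}.
\end{equation}
We apply one step of the stationary chain and Lemma \ref{lem:emp}, and obtain
\begin{equation}\label{overlap2}
\rho_N\big\{W(e_x,q_N)\le2KN^{-1/2}\big\}\ge\alpha-AC_0^2K^{-2}-3e^{-K^2}.
\end{equation}
The right-hand side is positive for large $K$. So Lemma \ref{lem:rigid} applies along any subsequence on which $q_N\to\rho$. Since $W$ and $\|\cdot\|$ induce the same topology on $\mathcal K$, the set in \eqref{overlap} lies in $U_N(\rho)$ for large $N$. Letting $K\to\infty$ gives $\liminf w_N(\rho)\ge\alpha$.
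\end{proof}

\section{Sub-Gaussian equilibria}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:transfer} shows that (1b) implies (1a), and (1a) implies (2a). We use the observable $g_0(x)=W(e_x,\rho)$, which has $\Lip_i(g_0)\le1/N$.

\medskip
\textbf{Step 1: the limit is a linearly stable fixed point.}

Under (2a), inequality \eqref{overlap2} holds with $\mu_N=\rho_N$ and $\alpha=1$, and $q_N$ is the one-particle marginal of $\rho_N$. Under (2b), the variational formula for the entropy and Lemma \ref{lem:emp} give
\begin{equation}\label{entW}
N\,\E_{\rho_N}[g_0^2]\le H(\rho_N|\rho^{\otimes N})+\log3.
\end{equation}
Under (3a), we have
\begin{equation}\label{dobW}
\E_{\rho_N}[g_0]\le W_N^1(\rho_N,\rho^{\otimes N})+\E_{\rho^{\otimes N}}[g_0]\le CN^{-1/2}.
\end{equation}
In the last two cases we set $q_N=\rho$. In all cases $q_N\to\rho$ and $\sqrt NW(e_x,q_N)$ is tight under $\rho_N$. By Lemma \ref{lem:rigid}, $\rho$ is a linearly stable periodic point. For the stationary chain, both $e_{X^0}$ and $e_{X^1}$ tend to $\rho$ in probability, so \eqref{xi} gives $\cP(\rho)=\rho$. It follows that $w_N:=w_N(\rho)\to1$ and $\E_{\rho_N}[g_0]\to0$.

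\medskip
\textbf{Step 2: the rates are necessary.}

By compactness, there is $\eta>0$ such that $W(m,\rho)\ge2\eta$ for all $m\in\mathcal K$ with $\|m-\rho\|>\varepsilon$. By Lemma \ref{lem:emp}, $\nu_u\{g_0\ge\eta\}\ge\frac12$ for all $u\notin U_N(\rho)$ and large $N$. Hence
\[
1-w_N\le2\rho_N\{g_0\ge\eta\}.
\]
The right-hand side is $O(e^{-\gamma N})$ under (1a), by Chernoff's bound. It is $O(N^{-1})$ under (2a), by Chebyshev's inequality, and under (2b), by \eqref{entW}. It is $O(N^{-1/2})$ under (3a), by \eqref{dobW}.

\medskip
\textbf{Step 3: the rates are sufficient.}

Let $\rho$ be a linearly stable fixed point, and write $\rho_N=w_N\sigma_N+(1-w_N)\sigma'_N$. The probability measure $\sigma'_N$ is a mixture of measures $\nu_u$, so its density with respect to $\rho^{\otimes N}$ is at most $M^N$. Every $g$ has oscillation at most $\sum_i\Lip_i(g)\le\sqrt N[g]$. By convexity, Theorem \ref{thm:phase} and \eqref{transfer}, for all small $\delta$,
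\begin{align*}
\int\Big(\frac{d\rho_N}{d\rho^{\otimes N}}\Big)^{1+\delta}d\rho^{\otimes N}&\le C+(1-w_N)M^{\delta N},\\
H(\rho_N|\rho^{\otimes N})&\le C+(1-w_N)N\log M,\\
\Var_{\rho_N}(g)&\le\big(C+(1-w_N)N\big)[g]^2,\\
W_N^1(\rho_N,\rho^{\otimes N})&\le CN^{-1/2}+(1-w_N).
\end{align*}
The first line, with $\delta\log M\le\gamma$, shows that (1c) implies (1b). The next two show that (2c) implies (2b) and (2a), and the last shows that (3b) implies (3a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We treat the two items in turn.

\medskip
\textbf{Step 1: dense basins.}

By the last assertion of Theorem \ref{thm:phase}, we may decrease the radii $\varepsilon$. So we may assume that \eqref{contr} holds with the same $\ell$ and $\varepsilon_0=\varepsilon$ for all $\rho\in\cS$, and that the sets $U_N(\rho)$ are disjoint. Let $U$ be their union. By \eqref{drift}, a transition from $U$ to its complement in $\ell$ steps requires $C_0\xi_\ell>\varepsilon/2$. By \eqref{xi}, this has probability at most $3e^{-\gamma_0N}$, for some $\gamma_0>0$. For the stationary chain and any multiple $n$ of $\ell$, we deduce
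\begin{equation}\label{flux}
\Prob(X^0\notin U,\ X^n\in U)=\Prob(X^0\in U,\ X^n\notin U)\le3ne^{-\gamma_0N}.
\end{equation}

Fix $\tau>0$. Cover $\mathcal K$ by finitely many $L^2$ balls of radius $\tau$, whose centers $m^i$ are probability densities with orbits converging to $\cS$. Choose a multiple $n$ of $\ell$, and then $\eta>0$, such that $\cP^n(q)$ is within $\varepsilon/2$ of $\cS$ in the norm $\|\cdot\|$ whenever $W(q,m^i)\le\eta$ for some $i$.

Given $u\in\T^N$, put $m=\cP(e_u)$, pick $i$ with $\|m-m^i\|_2\le\tau$, and let $E=\{x:W(e_x,m^i)\le\eta\}$. For large $N$, Lemma \ref{lem:emp} and the Cauchy-Schwarz inequality give
\[
\tfrac14\le(m^i)^{\otimes N}(E)^2\le m^{\otimes N}(E)\,(1+\tau^2/c)^N.
\]
As $E$ is symmetric, \eqref{reverse} yields $\nu_u(E)\ge C^{-1}e^{-C\tau^2N}$, with $C$ depending only on $p$. By \eqref{lip} and \eqref{xi}, if $X^1\in E$ then $X^n\in U$ with probability at least $\frac12$, for large $N$. So the left-hand side of \eqref{flux} is at least $(2C)^{-1}e^{-C\tau^2N}(1-\rho_N(U))$. Taking $C\tau^2=\gamma_0/2$, we get $1-\rho_N(U)=O(e^{-\gamma_0N/2})$.

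Now $\rho_N$ is the sum of the phases, weighted by their masses, and of a remainder with exponentially small mass. For large $N$ the heaviest phase has mass at least $1/(2|\cS|)$. We add the remainder to it, and bound the resulting density as in Step 3 above. Together with Theorem \ref{thm:phase} and Lemma \ref{lem:transfer}, this proves item \eqref{c1}.

\medskip
\textbf{Step 2: the Poincar\'e inequality.}

For each $N$ the best sub-Gaussian constant of $\rho_N$ is finite, by Hoeffding's lemma. So it suffices to bound it along any subsequence on which the one-particle marginal converges, say to $\rho$. The Poincar\'e inequality implies normal fluctuations. By Theorem \ref{thm:main}, $\rho$ is a linearly stable fixed point and $w_N(\rho)\to1$.

Let $g(x)=\chi(\|\cP(e_x)-\rho\|)$, where $\chi$ is Lipschitz, vanishes on $[0,\varepsilon/2]$ and equals $1$ on $[\varepsilon,\infty)$. The gradient of $g$ is bounded uniformly in $N$, and vanishes unless $\varepsilon/2\le\|\cP(e_x)-\rho\|\le\varepsilon$. By \eqref{nine}, $\rho_N\{g=0\}\to1$ and
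\[
\rho_N\{g=0\}\,\big(1-w_N(\rho)\big)\le\Var_{\rho_N}(g)\le Ce^{-\beta\varepsilon^2N/4}.
\]
So statement (1c) of Theorem \ref{thm:main} holds, and item \eqref{c2} follows.
\end{proof}

The following example shows that a sub-Gaussian equilibrium requires neither a unique fixed point nor fast mixing.

\begin{example}\label{ex}
Let $\tau=10^{-5}$ and $p=\frac12(1+p_0)$, where $p_0$ is a smooth probability density supported in $[-\tau,\tau]$. Let $\psi\colon\T\to[0,1]$ be Lipschitz, supported in $[\frac12-3\tau,\frac12+3\tau]$, and equal to the constant $1-\int\psi$ on $[\frac12-2\tau,\frac12+2\tau]$. Take $f=0$ and $h(u,v)=\psi(v)$.

Then $\cP(m)=p(\cdot-\int\psi\,dm)$. On the translates $p(\cdot-a)$, the operator acts by $a\mapsto\int\psi(a+y)p(y)\,dy$. This map equals $a_*=\frac12\int\psi$ on $[0,\frac14]$, and equals $\frac12$ on $[\frac12-\tau,\frac12+\tau]$. So $\rho=p(\cdot-a_*)$ and $p(\cdot-\frac12)$ are fixed points. At both of them the differential has square zero, so both are linearly stable.

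Put $a(x)=\int\psi\,de_x$. From any state, all particles avoid the support of $\psi$ with probability at least $4^{-N}$, and then $a=0$. From a state with $a\le\frac14$, the next state has $a>\frac14$ with probability at most $2^N(3\tau)^{N/4}$. In equilibrium the two flows balance, so $\rho_N\{a>\frac14\}\le\big(8(3\tau)^{1/4}\big)^N$, which is exponentially small. One more step and Hoeffding's inequality give $1-w_N(\rho)=O(e^{-\gamma N})$. By Theorems \ref{thm:phase} and \ref{thm:main}, $(\rho_N)$ is uniformly sub-Gaussian. On the other hand, by Hoeffding's inequality, a chain started with $a=\frac12$ keeps $|a-\frac12|\le\tau$ for an exponentially long time.
\end{example}

\section{The limiting density}\label{sec:limit}

Fix an orthonormal basis $(\phi_n)$ of $\cH$ consisting of $C^1$ functions, and let
\[
\eta_N(x)=\Big(\sqrt N\int\phi_n\,de_x\Big)_{n\ge1}\in\mathbb R^{\mathbb N}.
\]
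Let $\mathsf G_0$ and $\mathsf G_\Sigma$ be the centered Gaussian measures on $\mathbb R^{\mathbb N}$ whose covariances in this basis are $\mathrm{Id}$ and $\Sigma$. Let $\eta$ have law $\mathsf G_0$.

We recall the limit theory of symmetric statistics. Every symmetric $F\in L^2(\rho^{\otimes N})$ has a unique Hoeffding decomposition
\[
F(x)=\sum_{k=0}^N\binom Nk^{-1/2}\sum_{i_1<\dots<i_k}F^{(k)}(x_{i_1},\dots,x_{i_k}),
\]
with $F^{(k)}$ in the symmetric tensor power $\cH^{\odot k}$. The map $I_NF=(F^{(k)})_k$ is an isometry into $\bigoplus_k\cH^{\odot k}$, and the Wiener chaos decomposition identifies this space with $L^2(\mathsf G_0)$. For finitely many fixed kernels, the corresponding terms of the sum converge jointly in law to the associated elements of the Wiener chaos \cite{DM}. By truncation and the isometry, it follows that
\begin{equation}\label{DM}
I_NF_N\to\Phi\text{ in }L^2(\mathsf G_0)\quad\Longrightarrow\quad(F_N,\eta_N)\to(\Phi(\eta),\eta)\text{ in law under }\rho^{\otimes N}.
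\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Write $F_N=d\rho_N/d\rho^{\otimes N}$. By assumption, $(F_N)$ is bounded in $L^{1+\delta}$.

\medskip
\textbf{Step 1: fluctuations in equilibrium.}

Take $\ell$ from Lemma \ref{lem:contr}. For the stationary chain, a Lipschitz $\varphi\in\cH$ and $n=j\ell$,
\[
\sqrt N\int\varphi\,de_{X^n}=\sqrt N\int\varphi\,d\big(e_{X^n}-\cP^n(e_{X^0})\big)+\sqrt N\int\varphi\,d\big(\cP^n(e_{X^0})-\rho\big).
\]
The variable $\sqrt NW(e_{X^0},\rho)$ is tight, by \eqref{entW}. By Lemma \ref{lem:clt}, the first term converges to a centered Gaussian with variance $\sum_{t<n}Q_\rho((L_\rho^*)^t\varphi)$. By \eqref{contr}, with probability tending to one, the second term has modulus at most $2^{-j}\Lip(\varphi)\sqrt NW(e_{X^0},\rho)$. Letting $N\to\infty$ and then $j\to\infty$, we see that the law of $\eta_N$ under $\rho_N$ converges to $\mathsf G_\Sigma$.

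\medskip
\textbf{Step 2: compactness.}

The set $\{g\in\cH:\|g\|\le1\}$ is relatively compact in $\cH$. So there are positive numbers $t_n\to\infty$ such that $\sum_nt_n\langle g,\phi_n\rangle^2\le\|g\|^2$ for all $g\in\cH\cap C^1$. For a small $\tau>0$ to be chosen, let $T\phi_n=(1+\tau+\tau t_n)^{1/2}\phi_n$. The operator $\Gamma=\bigoplus_kT^{\otimes k}$ has compact inverse, so its sublevel sets $\{\Phi:\|\Gamma\Phi\|_{L^2}\le C\}$ are compact and convex.

Let $F_u=d\widetilde\nu_u/d\rho^{\otimes N}$. We claim that, for each $K$ and all large $N$,
\begin{equation}\label{compact}
\|\Gamma I_NF_u\|_{L^2}\le C_K\qquad\text{whenever }\|\cP(e_u)-\rho\|\le KN^{-1/2}.
\end{equation}
Put $m=\cP(e_u)$ and $g_i=k_{e_u}(u_i,\cdot)/\rho-1\in\cH$, so that $\|g_i\|\le C$. The function $F_u$ is the symmetrization of $\prod_i(1+g_i(x_i))$, and applying $\Gamma$ replaces each $g_i$ by $Tg_i$. Therefore
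\[
\|\Gamma I_NF_u\|_{L^2}^2=\frac{N^N}{N!}\per\sB,\qquad\sB_{ij}=\frac{1+\langle Tg_i,Tg_j\rangle}N.
\]
The matrix $\sB$ is positive semidefinite. It has the same nonzero eigenvalues as the operator
\[
\begin{pmatrix}1&\bar g^*\\ \bar g&S\end{pmatrix}\ \text{ on }\mathbb R\oplus\cH,\qquad\bar g=\frac1N\sum_iTg_i=T\Big(\frac m\rho-1\Big),\qquad S=\frac1N\sum_iTg_i\otimes Tg_i.
\]
Here $\|\bar g\|_\cH\le CKN^{-1/2}$ and $\tr S\le C$. For a unit vector $\varphi\in\cH$, the bound $k_{e_u}\ge\rho/M$ gives
\[
\frac1N\sum_i\langle g_i,\varphi\rangle^2=\int\varphi^2\,dm-Q_{e_u}(\varphi)\le1+\frac K{c\sqrt N}-\frac1M.
\]
So the matrix $(\langle g_i,g_j\rangle/N)_{ij}$ has norm at most $1-1/(2M)$ for large $N$. The matrix $(\langle Tg_i,Tg_j\rangle/N)_{ij}$, whose norm is that of $S$, is $1+\tau$ times the previous one plus a positive semidefinite matrix with trace at most $C\tau$. We can thus fix $\tau$, independently of $K$, so that $S$ has norm at most some $\theta<1$.

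The largest eigenvalue of $\sB$ then lies between $1$ and $1+\|\bar g\|_\cH^2/(1-\theta)\le1+CK^2/N$. The other eigenvalues are at most $\theta$, by the min-max principle, and their sum is at most $\tr S$. Lemma \ref{lem:per} gives \eqref{compact}.

\medskip
\textbf{Step 3: identification of the limit.}

Let $F_N^K$ be the integral of $F_u$ with respect to $\rho_N(du)$ over the set $\{\|\cP(e_u)-\rho\|\le KN^{-1/2}\}$. Then $0\le F_N^K\le F_N^{K+1}\le F_N$, and by \eqref{nine},
\begin{equation}\label{tail}
\int(F_N-F_N^K)\,d\rho^{\otimes N}\le9e^{-\beta K^2}+1-w_N(\rho).
\end{equation}
By \eqref{compact}, every subsequence has a further subsequence along which $I_NF_N^K$ converges to some $\Phi_K$, for every integer $K\ge1$. By \eqref{DM}, the functions $\Phi_K$ are nonnegative and increase with $K$. By \eqref{tail}, their integrals tend to $1$. Let $\Phi=\lim_K\Phi_K$. Then \eqref{DM} and \eqref{tail} show that $(F_N,\eta_N)\to(\Phi(\eta),\eta)$ in law under $\rho^{\otimes N}$.

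Since $(F_N)$ is uniformly integrable, the law of $\eta_N$ under $\rho_N$ converges to $\Phi\,\mathsf G_0$. By Step 1, $\Phi=d\mathsf G_\Sigma/d\mathsf G_0$, so the limit does not depend on the subsequence. By the Feldman--H\'ajek theorem \cite{Bogachev}, the absolute continuity of $\mathsf G_\Sigma$ with respect to $\mathsf G_0$ implies that $\Sigma$ is invertible and $\Sigma-\mathrm{Id}$ is Hilbert--Schmidt. In an eigenbasis of $\Sigma$, the density $\Phi$ is the product $R_\infty$. Finally, the $L^{1+\delta}$ bound makes $F_N\log F_N$ and $|F_N-1|$ uniformly integrable. This gives the limits of the relative entropy and of the total variation distance.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BZ} G. Ben Arous and O. Zeitouni. Increasing propagation of chaos for mean field models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 35, 1999.

\bibitem{Bogachev} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

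\bibitem{Bolthausen} E. Bolthausen. Laplace approximations for sums of independent random vectors. \emph{Probab. Theory Related Fields}, 72, 1986.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CGT} R. Castorrini, S. Galatolo and M. Tanzi. The differential of self-consistent transfer operators and the local convergence to equilibrium of mean field strongly coupled dynamical systems. \emph{J. Nonlinear Sci.}, 2025.

\bibitem{Cheng} R. Cheng. Propagation of chaos and Gaussian fluctuations for mean-field coupled maps. arXiv:2608.25772, 2026.

\bibitem{DR} P. Del Moral and E. Rio. Concentration inequalities for mean field particle models. \emph{Ann. Appl. Probab.}, 21, 2011.

\bibitem{DT} F. Delarue and A. Tse. Uniform in time weak propagation of chaos on the torus. arXiv:2104.14973, 2021.

\bibitem{DM} E. B. Dynkin and A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.}, 11, 1983.

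\bibitem{Egorychev} G. P. Egorychev. The solution of van der Waerden's problem for permanents. \emph{Adv. Math.}, 42, 1981.

\bibitem{Falikman} D. I. Falikman. Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix. \emph{Mat. Zametki}, 29, 1981.

\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.

\bibitem{HN} Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem{HKMR} X. Huang, E. Kopfer, P. Monmarch\'e and P. Ren. Uniform hypercontractivity and log-Sobolev inequality and applications for non-equilibrium kinetic system. arXiv:2507.02518, 2025.

\bibitem{Kaneko} K. Kaneko. Globally coupled chaos violates the law of large numbers but not the central-limit theorem. \emph{Phys. Rev. Lett.}, 65, 1990.

\bibitem{LL} D. Lacker and L. Le Flem. Sharp uniform-in-time propagation of chaos. \emph{Probab. Theory Related Fields}, 187, 2023.

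\bibitem{LSW} N. Linial, A. Samorodnitsky and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica}, 20, 2000.

\bibitem{McCullagh} P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. \emph{J. Stat. Comput. Simul.}, 84, 2014.

\bibitem{Monmarche} P. Monmarch\'e. Equivalence between $N$-particle log-Sobolev inequalities and non-linear {\L}ojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574, 2026.

\bibitem{Sinkhorn} R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 35, 1964.

\bibitem{Tanzi} M. Tanzi. Uniformly expanding coupled maps: self-consistent transfer operators and propagation of chaos. Preprint, 2022.

\bibitem{TanziReview} M. Tanzi. Mean-field coupled systems and self-consistent transfer operators: a review. \emph{Boll. Unione Mat. Ital.}, 16, 2023.

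\bibitem{TT} G. Tenaglia and M. Tanzi. Uniform in time propagation of chaos for noisy mean-field coupled maps. arXiv:2609.05769, 2026.

\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Zhang} M. S. Zhang. Sharp propagation of chaos in R\'enyi divergence. arXiv:2601.10076, 2026.

\end{thebibliography}
\end{document}
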